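# Plug-in Estimation with Many Monotone Components: Flat Pieces and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2020) gives an efficiency theorem for Z-estimators whose nuisance function is an isotonic regression on one covariate. We extend it to additive monotone functions of $d$ covariates, where $d$ may grow with the sample size $n$. The covariates may be dependent, subject to bounded pairwise density ratios and a lower eigenvalue bound. Suppose that the moment function is smooth, with bounded curvature in the nuisance, and that the $j$-th component rises by a bounded amount $v_j$. We obtain asymptotic normality, with the influence function of Newey (1994), when
$$d\log n=o(n^{1/2})\qquad\text{and}\qquad \textstyle\sum_j v_j^{2/3}=o(n^{1/6}).$$

For the isotonic first step, the result needs two conditional moments and a correction weight whose components are Lipschitz functions of the nuisance components. Some such link is necessary even for $d=1$: Xu's theorem can fail when the nuisance function has a flat piece. Allowing the first step a fixed amount of total decrease removes the link. Four conditional moments and bounded total variation of the weight then suffice.

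The growth condition is sharp for both first steps. For every sequence that violates it, the conclusion fails in a Gaussian model. We also validate a weighted bootstrap when the limiting variance is nonsingular.

## 1 Introduction

Let $\beta_0\in\mathbb R^k$ solve the $k$ moment equations
$$E[m(Z,\beta_0,p_0(X))]=0,\tag{1}$$
where $Z$ contains a scalar response $Y$ and covariates $X=(X^1,\dots,X^d)$. The nuisance function $p_0(x)=\sum_jf_j(x^j)$ is the additive regression of $Y$ on $X$, and each $f_j$ is nondecreasing. Given an i.i.d. sample and a least squares fit $\hat p$, the plug-in estimator $\hat\beta$ solves
$$\frac1n\sum_{i=1}^nm(Z_i,\beta,\hat p(X_i))=0.\tag{2}$$
Theorem 1 of Xu (2020) states that $\hat\beta$ is $\sqrt n$-consistent and efficient when $d=1$ and $\hat p$ is the isotonic regression. We determine how many covariates this conclusion tolerates, and how to secure it when the $f_j$ have flat pieces.

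### 1.1 Motivation and challenges

The appeal of (2) is that it needs no bandwidth and no estimated correction term. Applications, however, often have many controls, most of which have a weak effect or none. This raises two difficulties.

The first is dimension. An isotonic fit spikes at both ends of every covariate's range, and with dependent covariates the errors in different components may cancel on the sample. Arguments that bound the fitted components and then use the entropy of bounded monotone functions lose logarithmic factors. The threshold we seek contains exactly one such factor.

The second is flatness. Let $\delta$ be the weight in the correction term of Newey (1994). Xu assumes that $\delta$ has bounded variation, but inequality (27) in that paper also uses a Lipschitz relation between $\delta$ and $p_0$. Such a relation forces $\delta$ to be constant wherever $p_0$ is. Proposition 2 below shows that without this constancy the conclusion itself can fail.

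### 1.2 Examples and literature

**Example 1: Partially linear model.** Let $Y=A'\beta_0+p_0(X)+\varepsilon$ with $E[\varepsilon|A,X]=0$, and take $m=A(Y-A'\beta-p(X))$. Huang (2002) treats one monotone component. Cheng (2009) and Yu (2014) treat a fixed number.

**Example 2: Inverse probability weighting.** Let $Y$ indicate whether an outcome $O$, missing at random, is observed, and take $m=YO/p(X)-\beta$. Liu and Qin (2022) and Xu and Otsu (2022) study isotonic propensity scores of a scalar covariate or an index. Here the flatness problem arises as soon as a covariate affects the outcome but not the probability of observing it.

Mammen and Yu (2007) analyze additive isotonic regression for fixed $d$ and strictly increasing components. Ren (2026) considers inference on a lattice design, and Fang and Meinshausen (2012) propose a penalized version for sparse models. Van der Laan, Luedtke and Carone (2024) use isotonic calibration within debiased estimators, which also estimate the correction weight. For the Grenander estimator, Jankowski (2014) and Mukherjee and Sen (2019) show that flat pieces produce non-Gaussian limits of functionals. Our Proposition 2 is a regression counterpart of that known phenomenon.

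Apart from Xu (2020), two papers are closest to ours. Cattaneo, Jansson and Ma (2019) show that a *linear* first step produces a first-order bias once the number of regressors is of order $\sqrt n$. Qiu, Luedtke and Carone (2021) obtain efficient plug-in estimators in fixed dimension from fits constrained in variation norm. Their constraint must exceed the sum of the unknown norms of $p_0$ and $\delta$. We know of no earlier limit theorem for (2) with a growing number of monotone components.

Several of our tools are borrowed. Perturbing the truth in both directions $\pm\delta$ inside the constraint set is an idea found in Shen (1997), Nickl (2007), Söhl (2015) and Qiu et al. (2021). Nearly-isotonic regression is due to Tibshirani, Hoefling and Tibshirani (2011); see also Minami (2020). Our partition combines the adaptive bisection of Birman and Solomjak (1967) with a Whitney-type decomposition.

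### 1.3 Contribution and structure of this paper

Under the design, moment and smoothness conditions of Section 2, we prove the following.

1. Xu's conclusion extends to $d=o(\sqrt n/\log n)$ dependent covariates if $\sum_jv_j$ is bounded and the components of $\delta$ are uniformly Lipschitz in those of $p_0$. Two conditional moments replace exponential tails, and the covariates may be discrete or unbounded.
2. With a nearly-isotonic first step and four conditional moments, bounded total variation of $\delta$ is enough, in the same range of $d$. Components may be flat, and no bound on $p_0$ or $\delta$ has to be known.
3. For every sequence of dimensions and bounded component ranges, our growth condition is necessary for the theorem to hold.
4. The results extend to first steps that depend on $\beta$, and to a weighted bootstrap.

Section 2 contains the limit theory, Section 3 the necessity results, and Section 4 the bootstrap. Proofs are in the Appendix.

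## 2 Z-estimation with a plug-in nearly-isotonic estimator

The distribution $P$, the dimension $d$ and the function $m$ may depend on $n$. The dimension $k$ and all constants do not. We write $P_n$ for the empirical measure and $\|h\|_n^2=P_nh^2$.

For $g:\mathbb R\to\mathbb R$, define its total decrease by
$$\mathrm{TV}^-(g)=\sup_{x_0<\dots<x_l}\sum_i\{g(x_{i-1})-g(x_i)\}_+ .$$
Fix $\theta\ge0$ and let
$$\mathcal C_\theta=\Big\{x\mapsto\sum_{j=1}^dg_j(x^j):\ \sum_{j=1}^d\mathrm{TV}^-(g_j)\le\theta\Big\},\qquad \hat p\in\operatorname*{argmin}_{g\in\mathcal C_\theta}\|Y-g\|_n^2 .$$
The fitted values are a projection onto a polyhedron, so they exist and are unique. The choice $\theta=0$ gives Xu's estimator. For $\theta>0$, any fixed value will do, such as $\theta=1$.

### 2.1 Properties of the plug-in estimator

Let $q=2$ if $\theta=0$, and $q=4$ if $\theta>0$. Call $\xi=\xi(Z)$ a *noise variable* if $E[\xi|X^j]=0$ and $E[|\xi|^q|X^j]\le C$ for every $j$.

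**A1** For $j\ne l$, the law of $(X^j,X^l)$ has density at most $C$ with respect to the product of its marginals. For some $\kappa\in(0,1]$ and all square integrable $g_j$,
$$\mathrm{Var}\Big(\sum_jg_j(X^j)\Big)\ge\kappa\sum_j\mathrm{Var}\,g_j(X^j).$$

**A2** Each $f_j$ is nondecreasing, and $v_j=\sup f_j-\inf f_j\le C$.

**A3** $\varepsilon=Y-p_0(X)$ is a noise variable.

A1 is vacuous for $d=1$. Its second part is the usual eigenvalue condition for additive models (see Guo and Zhang, 2022). A1 holds in every dimension if the covariates are independent given a latent factor, with conditional densities relative to the marginals that are uniformly bounded above and away from zero. Its first part excludes correlated Gaussian pairs. A3 does not require $E[Y|X]$ to be additive.

Define
$$\rho_n^2=n^{-2/3}\sum_jv_j^{2/3}+\frac{d\log n}{n},\qquad \lambda_n=\frac{(d\log n)^{1/3}}{n^{2/3}},\qquad r_n^2=\rho_n^2+\lambda_n1\{\theta>0\}.$$
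Since $\sqrt n\lambda_n=(d\log n/\sqrt n)^{1/3}$, for every $\theta$ the requirement $r_n^2=o(n^{-1/2})$ is equivalent to
$$d\log n=o(n^{1/2})\qquad\text{and}\qquad\sum_jv_j^{2/3}=o(n^{1/6}).\tag{3}$$

The main technical step is a multiplier inequality over the whole unbounded set $\mathcal C_\theta$.

**Lemma 1.** *Assume A1, A2 and (3). For every noise variable $\xi$,*
$$\sup_{g\in\mathcal C_\theta}\frac{|P_n[\xi(g-p_0)]|}{\|g-p_0\|_n+r_n}=O_p(r_n).$$

Put $m_0(z)=m(z,\beta_0,p_0(x))$, and add two assumptions.

**A4** For all real $t$,
$$|m(z,\beta_0,t)-m_0(z)-D(z)(t-p_0(x))|\le b(z)(t-p_0(x))^2 .$$
Here $E|D|^2\le C$, and there is an additive $\delta(x)=\sum_j\delta_j(x^j)$ such that each coordinate of $D(Z)-\delta(X)$ is a noise variable.

**A5** There is $L_n\ge1$ such that $p_0\pm\delta^{(s)}/L_n\in\mathcal C_\theta$ for each coordinate $\delta^{(s)}$ of $\delta$.

Thus $\delta$ is the projection of $D$ onto the additive functions. For $d=1$ it equals $E[D|X]$. Let
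$$B_n=L_n+\max_{i\le n}b(Z_i).$$

**Proposition 1 (Sample moment function).** *Under A1–A5 and (3), $\|\hat p-p_0\|_n=O_p(r_n)$ and*
$$P_nm(Z,\beta_0,\hat p(X))=P_n[m_0+\delta\varepsilon]+O_p(B_nr_n^2).$$

### 2.2 Efficiency and the plug-in estimator

The remaining assumptions concern the finite-dimensional part.

**A6** For $\beta$ in a ball $\mathcal N$ of fixed radius around $\beta_0$, $m$ is continuous in $(\beta,t)$ and differentiable in $\beta$. For some $\gamma\in(0,1]$ and some $\tilde b$ with $E\tilde b^2\le C$,
$$|\partial_\beta m(z,\beta,t)-\partial_\beta m(z,\beta_0,p_0(x))|\le\tilde b(z)\big(|\beta-\beta_0|+|t-p_0(x)|\big)^\gamma .$$

**A7** Let $G=-\partial_\beta m(Z,\beta_0,p_0(X))$ and $M=EG$. Then $|M^{-1}|\le C$. With $\psi=M^{-1}(m_0+\delta\varepsilon)$, the variables $|G|$ and $|\psi|^2$ are uniformly integrable over $n$, and $E\psi\psi'\to V$.

A *root* means an estimator that solves (2) with probability tending to one.

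**Theorem 1 (Efficiency).** *Assume A1–A7 and $B_nr_n^2=o_p(n^{-1/2})$. When $B_n$ is bounded, the last condition is exactly (3). Then a consistent root exists, and every consistent root satisfies*
$$\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_p(1)\xrightarrow{d}N(0,V).\tag{4}$$

**Corollary 1.** *Assume A1–A4, A6 and A7, with $b\le C$, $\sum_jv_j\le C$ and $d=o(\sqrt n/\log n)$. The conclusion of Theorem 1 holds in each of the following cases:*

*(i) $\theta=0$, and $|\delta_j(x)-\delta_j(x')|\le C|f_j(x)-f_j(x')|$ for all $j,x,x'$;*

*(ii) $\theta>0$, and $\sum_j\mathrm{TV}(\delta_j)\le C$.*

The sum $\sum_jv_j$ is the range of $p_0$. Case (ii) therefore asks that $p_0$ be bounded and that $\delta$ have bounded variation, as Xu's theorem does. Because $P$ may change with $n$, it also covers components that drift towards flatness.

*Remark 1.* For a fixed distribution with $d=1$ and $\theta=0$, we have $r_n^2=O(n^{-2/3})$, with no logarithm. The rate condition then holds whenever $L_n$ is bounded and $Eb^6<\infty$.

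*Remark 2.* We use "efficient" as Xu does: $\psi$ is Newey's (1994) influence function for the parameter defined by (1), with $p_0$ defined as a projection. We do not claim optimality in the smaller model where $E[Y|X]$ is known to be additive.

*Remark 3.* For fixed $d$, Theorem 4 of Xu (2020) has $E[D|X]$ in place of $\delta$. The two can give different variances. If $X^1,X^2$ are independent and uniform on $[-1,1]$ and $m=X^1X^2p(X)-\beta$, then $\delta=0$, and Theorem 1 shows that there is no correction term.

**Example 2 continued.** Suppose that $O$ is bounded and $P(Y=1|X)=p_0(X)\ge2c>0$. Use $m=YO/\max(t,c)-\beta$. Then $b$ is bounded, and $\delta$ is the additive projection of $-E[O|X]/p_0(X)$. Corollary 1(ii) allows covariates that enter this projection but not the propensity score.

### 2.3 The case that $\hat p$ depends on $\beta$

Let $\hat p_\beta$ be the least squares fit over $\mathcal C_\theta$ to a response $T(Z,\beta)$, and use it in (2).

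**A8** $T$ is differentiable in $\beta$ on $\mathcal N$. The row vector $\dot T(z)=\partial_\beta T(z,\beta_0)$ satisfies $E|\dot T|^2\le C$ and $|\partial_\beta T(z,\beta)-\dot T(z)|\le\tilde b(z)|\beta-\beta_0|^\gamma$.

**Theorem 2.** *Assume A1–A8 with*
$$\varepsilon=T(Z,\beta_0)-p_0(X),\qquad G=-\partial_\beta m(Z,\beta_0,p_0(X))-\delta(X)\dot T(Z),$$
*and let $B_nr_n^2=o_p(n^{-1/2})$. Then there is a root with $B_n|\hat\beta-\beta_0|=o_p(1)$, and every such root satisfies (4).*

Monotonicity is required only at $\beta_0$, whereas Xu's Theorem 2 requires it in a neighborhood.

**Example 1 continued.** Here $T=Y-A'\beta$ and $b=0$. If $\tilde A$ is the residual from the additive projection of $A$, then $\psi=E[\tilde A\tilde A']^{-1}\tilde A\varepsilon$.

## 3 Necessity of the conditions

### 3.1 Multi-dimensional $X$: the threshold

Take any sequence of dimensions $d$ and any array $v_j\in[0,C]$. Let $X$ be uniform on $[0,1]^d$, let $\varepsilon\sim N(0,1)$ be independent of $X$, and set
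$$Y=\sum_jv_jX^j+\varepsilon,\qquad m(Z,\beta,t)=(Y-t)^2-\beta .\tag{5}$$
A1–A7 hold with $\beta_0=1$, $\delta=0$, $B_n=2$ and $V=2$.

**Theorem 3 (Sharp threshold).** *Fix any $\theta\ge0$. In model (5), $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,V)$ if and only if (3) holds. If $\sqrt n\rho_n^2\to\infty$, then $\sqrt n(\hat\beta-\beta_0)\to-\infty$ in probability.*

The threshold is thus $d\asymp\sqrt n/\log n$ when $p_0$ is bounded, which is one logarithm below that for a linear first step. It is $d\asymp n^{1/6}$ when every $v_j$ is of order one. The moment in (5) is Neyman orthogonal, so orthogonality alone does not relax (3). The theorem concerns these plug-in estimators and is not a minimax lower bound.

### 3.2 Scalar $X$: flat pieces

For Xu's original estimator, A5 can be weakened but cannot be dropped. Call a level set of $p_0$ with positive probability a *flat piece*.

**Proposition 2.** *Let $d=1$ and $\theta=0$, with $P$ and $m$ fixed. Assume A2–A4, A6, A7, $Eb^6<\infty$ and $\mathrm{TV}(\delta)<\infty$. Let $\hat\beta$ be a consistent root.*

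*(a) If $\delta$ is almost surely constant on each flat piece, then (4) holds.*

*(b) Suppose that $k=1$, $\delta$ is monotone and $E[\varepsilon^2|X]>0$. If the condition in (a) fails, then $\sqrt n(\hat\beta-\beta_0)$ does not converge to $N(0,V)$.*

For a counterexample to Theorem 1 of Xu (2020), take $X$ uniform on $[0,1]$, $Y\sim N(0,1)$ independent of $X$, and $m=Xp(X)-\beta$.

That paper's Table 5, which uses a step-function propensity score, is consistent with this failure. For $n=1000$, $2000$, $5000$ and $10000$, the reported biases multiplied by $\sqrt n$ are about $-2.5$, $-2.7$, $-2.8$ and $-3.0$.

## 4 Bootstrap inference

We use a weighted bootstrap, as in Ma and Kosorok (2005).

1. Independently of the data, draw i.i.d. weights $W_i$ equal to $1/2$ with probability $4/5$ and to $3$ with probability $1/5$. They have mean and variance one.
2. Refit the first step by weighted least squares over $\mathcal C_\theta$.
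3. Solve the weighted version of (2) for $\hat\beta^*$.

**Theorem 4.** *Assume the conditions of Theorem 1 or Theorem 2, with $V$ nonsingular, and let $\hat\beta$ be a root as in that theorem. A bootstrap root with the same consistency property, under the joint law of data and weights, exists. Every such root satisfies*
$$\sup_{t\in\mathbb R^k}\big|P^*\{\sqrt n(\hat\beta^*-\hat\beta)\le t\}-P\{\sqrt n(\hat\beta-\beta_0)\le t\}\big|\xrightarrow{p}0,$$
*where $P^*$ is conditional on the data.*

## 5 Conclusion

Under our design and smoothness conditions, the plug-in property of isotonic regression extends to additive models throughout the range (3), and in general no further. With the ordinary isotonic fit, it depends on a link between the correction weight and the nuisance function. A fixed allowance for decrease replaces that link by bounded variation and leaves the range unchanged.

## A Mathematical appendix

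Throughout, $r=r_n$, $\lambda=\lambda_n$, and $n$ is large. Condition (3) says that $nr^4\to0$.

### A.1 Proof of Lemma 1

A constant $\Lambda\ge24$ will be fixed in Step 3. Constants $C$ do not depend on $\Lambda$, while constants $C_\Lambda$ may. No $O_p$ or $o_p$ term depends on $g$.

We use the following consequence of Theorem 2.14.1 of van der Vaart and Wellner (1996). If $\mathcal R$ is a class of intervals or planar rectangles contained in $R_0$, then
$$E\sup_{R\in\mathcal R}|(P_n-P)(\eta1_R)|^2\le CP(\eta^21_{R_0})/n\tag{6}$$
for every square integrable $\eta$, with $C$ universal.

**Step 0: Uniform marginals.** Let $F_j$ be the distribution function of $X^j$. With auxiliary independent uniform variables $\nu^j$, put
$$U^j=F_j(X^j-)+\nu^j\{F_j(X^j)-F_j(X^j-)\}.$$
Then $U^j$ is uniform, and $X^j$ is almost surely a nondecreasing function of $U^j$. Composition with this function increases neither $v_j$ nor $\mathrm{TV}^-$. The pairwise density bound and the noise conditions carry over to $U$. So does the eigenvalue bound, because
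$$\mathrm{Var}\Big(\sum_jg_j(U^j)\Big)=\mathrm{Var}\Big(\sum_jE[g_j(U^j)|X^j]\Big)+\sum_jE\,\mathrm{Var}(g_j(U^j)|X^j).$$
We work with $U$ from now on. Oscillations and variations are computed within $(0,1)$.

**Step 1: A partition of each axis.** Let $\tau$ be the power of two in $[\Lambda\log n/n,\,2\Lambda\log n/n)$. Put $w=1$ if $\theta=0$, and $w=n\lambda^2/\log n$ if $\theta>0$. In both cases $w\ge n^{-0.4}$. If $\theta>0$, then also
$$d/w=n\lambda,\qquad w\tau\le2\Lambda\lambda^2\le2\Lambda/n.\tag{7}$$

For a half-open dyadic interval $I\subset[0,1)$, let $cI$ be the concentric half-open interval of length $c|I|$. On axis $j$, call $I$ *active* if $|I|>\tau$ and at least one of the following holds:
$$5I\not\subset[0,1),\qquad |I|>w,\qquad n|I|\operatorname{osc}(f_j,5I)^2>1 .$$
Starting from $[0,1)$, bisect active intervals until none remains. The resulting partition contains the two *tails* $[0,\tau)$ and $[1-\tau,1)$. We call its other members *cells*.

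Sums over $I$ run over the cells of all axes, and $N$ is their number. We write $j$ for the axis of $I$. For $K\subset I$, the symbol $1_K$ means $1\{U^j\in K\}$. The partition has three properties.

*(P1) Each of the two intervals $I^-,I^+$ that make up $3I\setminus I$ is a tail or lies in $[\tau,1-\tau)$.*

This is clear if $|I|=\tau$. Otherwise it follows from $5I\subset[0,1)$.

*(P2) On each axis, no point lies in more than 12 of the intervals $3I$.*

Suppose that $3I$ meets $3J$ and $|I|\ge16|J|$. The parent $J'$ of $J$ is active. The interval $5J'$ contains $3J$ and has length $10|J|<|I|$, so $5J'\subset5I$. Then $I$ is active, a contradiction. Hence the cells whose triples contain a given point have at most four different lengths, with at most three cells of each length.

*(P3) We have*
$$N\le Cnr^2,\qquad\sum_I|I|\operatorname{osc}(f_j,3I)^2\le C_\Lambda r^2,\qquad\sum_I\frac{\tau^2}{|I|}\le C_\Lambda r^2 .$$

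Recall that a finite family of intervals covering no point more than $c$ times splits into $c$ families of disjoint intervals. Hence the oscillations of $f_j$ over the fivefold dilates of all dyadic intervals of length $s$ sum to at most $5v_j$. For $\tau<s\le w$, axis $j$ therefore has at most
$$4+\min(1/s,\ 5v_j\sqrt{ns})$$
active intervals of length $s$. At most $2/w$ dyadic intervals are longer than $w$. Summing over dyadic $s$ gives
$$N\le C\sum_j\{\log n+(nv_j^2)^{1/3}+1/w\}\le Cnr^2 .$$

In the second sum, each cell longer than $\tau$ contributes at most $1/n$. The cells of length $\tau$ together contribute at most $3\tau\sum_jv_j^2\le Cd\tau$.

For the third sum, each cell is half of an active interval, so the same count gives
$$\sum_I\frac{\tau^2}{|I|}\le C\sum_j\big(\tau+v_j\sqrt n\,\tau^{3/2}+\tau^2/w^2\big)\le C_\Lambda r^2.$$
The last step uses $v_j\le Cv_j^{2/3}$, $\sqrt n\tau^{3/2}\le n^{-2/3}$ and $\tau\le w^2$.

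**Step 2: Bounds on the design.** With probability tending to one, all intervals and rectangles $R$ in one or two coordinates satisfy
$$|(P_n-P)R|\le C\big(\sqrt{P(R)\log n/n}+\log n/n\big).\tag{8}$$
To see this, apply Bernstein's inequality and a union bound to the polynomially many rectangles with corners on the grid of mesh $1/n$. Every other rectangle lies between two of these whose probabilities differ by $O(1/n)$.

By A1, an observation lies in a given tail and in no other with probability at least $\tau(1-2Cd\tau)\ge3\tau/4$. By Chernoff's inequality, there are fewer than $n\tau/2$ such observations with probability at most $e^{-n\tau/24}\le1/n$. We work on the event, of probability tending to one, that (8) holds and that each of the $2d$ tails has at least $n\tau/2$ such observations.

For cells $I,J$, let
$$\Gamma_{IJ}=\sup|(P_n-P)(1_K1_{K'})|,$$
where the supremum is over subintervals $K\subset I$ and $K'\subset J$. It vanishes for distinct cells on the same axis. By (8) and A1,
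$$\Gamma_{II}\le C\sqrt{|I|\log n/n}\le C\Lambda^{-1/2}|I|,\qquad\Gamma_{IJ}^2\le C(|I||J|\tau+\tau^2)\quad(I\ne J).\tag{9}$$
By (6) and A1,
$$F^2:=\sum_{I\ne J}\frac{\Gamma_{IJ}^2}{|I||J|}=O_p(N^2/n)=o_p(1).\tag{10}$$
If $\theta>0$, all cells have length at most $w$. Then (7), (9) and (P3) give
$$\max_{I,J}\Gamma_{IJ}\le C\sqrt{w\tau}\le C_\Lambda r^2,\qquad\max_I\sum_J\frac{\Gamma_{IJ}^2}{|J|}\le C\Big(\tau+Nw\tau+\sum_J\frac{\tau^2}{|J|}\Big)\le C_\Lambda r^2 .\tag{11}$$

Let $S$ be the event that some coordinate of $U$ lies in a tail, and put $\ell=\sum_I1_I/|I|$. A point in a cell of axis $j$ can belong to $S$ only through another axis. A1 therefore gives $P(\ell1_S)\le CNd\tau\le C_\Lambda nr^4$. Consequently,
$$P_n(\ell1_S)=o_p(1),\qquad P_n1_S=O_p(r^2),\qquad P_n(\xi^21_S)=O_p(r^2).\tag{12}$$

**Step 3: Local sizes are controlled by the empirical norm.** Take $g=\sum_jg_j$ with $\sum_j\mathrm{TV}^-(g_j)\le\theta$. Put $h=g-p_0$ and $h_j=g_j-f_j$. Move constants between the $g_j$ so that $\int_\tau^{1-\tau}h_j=0$ for $j\ge2$. Define
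$$h_j^\circ=h_j1_{[\tau,1-\tau)},\qquad h^\circ=\sum_jh_j^\circ,\qquad Q=P_n[(h^\circ)^21_S].$$
By A1, and because $h=h^\circ$ outside $S$,
$$\kappa\sum_jP(h_j^\circ)^2\le P(h^\circ)^2,\qquad\|h^\circ\|_n^2\le\|h\|_n^2+Q,\qquad\|h-h^\circ\|_n^2\le2\|h\|_n^2+2Q.\tag{13}$$

For each cell $I$, define $\mu_I^\pm$ as follows. If $I^\pm$ is not a tail, it is the Lebesgue average of $h_j$ over $I^\pm$. If $I^\pm$ is a tail, it is the average of $h_j$ over the observations that lie in this tail and in no other. Put
$$a_I=2|\mu_I^-|+2|\mu_I^+|+5\operatorname{osc}(f_j,3I),\qquad c_I=5\,\mathrm{TV}^-(g_j,3I),\qquad a^2=\sum_I|I|a_I^2<\infty .$$
By (P2), $\sum_Ic_I\le60\theta$.

The total decrease of $h_j$ on $3I$ is at most $\omega=\operatorname{osc}(f_j,3I)+\mathrm{TV}^-(g_j,3I)$. Hence $\mu_I^--\omega\le h_j\le\mu_I^++\omega$ on $I$. Also $\mathrm{TV}(h_j,I)\le\operatorname{osc}(h_j,I)+2\omega$. It follows that
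$$\sup_I|h_j|+\mathrm{TV}(h_j,I)\le a_I+c_I .$$
By the Jordan decomposition and the layer-cake formula,
$$h_j1_I\text{ is a signed mixture of indicators of subintervals of }I,\text{ of total mass at most }a_I+c_I.\tag{14}$$

We now derive three inequalities.

First, $h-h^\circ=h_j$ at every observation used in a tail average on axis $j$. Each tail adjoins one cell, of length $\tau$, so the tail averages contribute at most $C\|h-h^\circ\|_n^2$ to $a^2$. By Jensen's inequality, (P1) and (P2), the other averages contribute at most $C\sum_jP(h_j^\circ)^2$. With (P3) and (13),
$$a^2\le C\{P(h^\circ)^2+\|h\|_n^2+Q\}+C_\Lambda r^2 .\tag{15}$$

Second, by (14), the Cauchy–Schwarz inequality and (9)–(11),
$$|(P_n-P)(h^\circ)^2|\le\sum_{I,J}(a_I+c_I)(a_J+c_J)\Gamma_{IJ}\le(C\Lambda^{-1/2}+F)a^2+C_\Lambda(ra+r^2).\tag{16}$$
If $\theta=0$, every $c_I$ is zero and (11) is not needed.

Third, $|h^\circ|\le\sum_I(a_I+c_I)1_I\le a\sqrt\ell+60\theta$. By (12),
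$$Q\le o_p(1)a^2+O_p(r^2).\tag{17}$$

Insert (13), (16) and (17) into (15):
$$a^2\le C\|h\|_n^2+\{C\Lambda^{-1/2}+o_p(1)\}a^2+C_\Lambda ra+O_p(r^2).$$
Fix $\Lambda$ so large that $C\Lambda^{-1/2}\le1/4$ in this inequality. Solving for $a$, and using (13) and (17) again, gives
$$a+\|h-h^\circ\|_n\le O_p(1)(\|h\|_n+r).\tag{18}$$

**Step 4: The multiplier process.** Let $\Xi_I=\sup_{K\subset I}|P_n(\xi1_K)|$, the supremum being over subintervals. By (14),
$$|P_n(\xi h)|\le a\Big(\sum_I\frac{\Xi_I^2}{|I|}\Big)^{1/2}+60\theta\max_I\Xi_I+\{P_n(\xi^21_S)\}^{1/2}\|h-h^\circ\|_n .\tag{19}$$
Since $P(\xi1_K)=0$, (6) gives $E\Xi_I^2\le C|I|/n$. The factor multiplying $a$ is therefore $O_p(\sqrt{N/n})=O_p(r)$.

It remains to bound $\max_I\Xi_I$ when $\theta>0$, so that $q=4$. With probability at least $1-Cn^{-0.2}$, all $|\xi_i|$ are at most $n^{0.3}$. Condition on the observations of $U^j$. The variables $\xi_i1\{|\xi_i|\le n^{0.3}\}$ are then independent, with bounded variances and means of size at most $Cn^{-0.9}$.

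By (8), we may suppose that each cell of this axis contains at most $Cnw$ observations. Intervals pick out at most $n^2$ nonempty subsets of the sample. Bernstein's inequality and a union bound over these subsets and over $j$ give, with probability tending to one,
$$\max_I\Xi_I\le C\big(\sqrt{w\log n/n}+n^{-0.7}\log n\big)\le C\lambda\le Cr^2 .$$
Together with (12), (18) and (19), this proves the lemma. ∎

### A.2 Proof of Proposition 1

We prove a version that also serves for Theorems 2 and 4. Let the $W_i$ be the bootstrap weights, or all equal to one, and write $P_n^Wf=P_n(Wf)$. If $\xi$ is a noise variable, so is $W\xi$.

Put $u=|\beta-\beta_0|$. In the setting of Section 2.3, let $T_\beta=T(Z,\beta)$ and $s=u$. Otherwise let $T_\beta=Y$ and $s=0$. All bounds below are uniform in $\beta\in\mathcal N$. In both settings, $\|T_\beta-T_{\beta_0}\|_n\le O_p(1)s$.

Write $h=\hat p_\beta-p_0$ and $e=T_\beta-\hat p_\beta$, so that
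$$h+e=\varepsilon+T_\beta-T_{\beta_0}.\tag{20}$$
Since $\mathcal C_\theta$ is convex,
$$P_n^W[e(g-\hat p_\beta)]\le0\qquad\text{for all }g\in\mathcal C_\theta.\tag{21}$$
Take $g=p_0$ and use (20) and Lemma 1:
$$0\le P_n^W(eh)\le O_p(r)(\|h\|_n+r)+O_p(1)s\|h\|_n-\tfrac12\|h\|_n^2 .$$
Therefore $\|h\|_n\le O_p(1)(r+s)$ and $P_n^W(eh)\le O_p(1)(r+s)^2$. Next take $g=p_0\pm\delta/L_n$ in (21), one coordinate at a time, as A5 permits. This gives
$$|P_n^W(\delta e)|\le CL_nP_n^W(eh)\le O_p(1)L_n(r+s)^2.\tag{22}$$

Now expand $m$ by A4 and split $Dh=(D-\delta)h+\delta h$. Apply Lemma 1 to the first part and (20) to the second:
$$P_n^Wm(Z,\beta_0,\hat p_\beta)=P_n^W\big[m_0+\delta\varepsilon+\delta(T_\beta-T_{\beta_0})\big]-P_n^W(\delta e)+O_p(1)\big\{1+\max_ib(Z_i)\big\}(r+s)^2 .\tag{23}$$
The derivation of (23) does not use A5. The proposition follows from (22) and (23) with $W_i=1$ and $s=0$. ∎

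### A.3 Proofs of Theorems 1 and 2 and Corollary 1

Since $B_n\ge1$, condition (3) holds. Let $\Psi(\beta)=P_n^Wm(Z,\beta,\hat p_\beta)$. By A6 and the Cauchy–Schwarz and Jensen inequalities,
$$\big|\Psi(\beta)-P_n^Wm(Z,\beta_0,\hat p_\beta)-P_n^W[\partial_\beta m(Z,\beta_0,p_0)](\beta-\beta_0)\big|\le3u\|\tilde b\|_n(u+\|h\|_n)^\gamma .$$
Under A8,
$$P_n^W[\delta(T_\beta-T_{\beta_0})]=P_n^W(\delta\dot T)(\beta-\beta_0)+O_p(1)u^{1+\gamma}.$$
Uniform integrability gives $P_n^WG=M+o_p(1)$. Combining these facts with (22) and (23),
$$\big|M^{-1}\Psi(\beta)+(\beta-\beta_0)-P_n^W\psi\big|\le O_p(1)B_n(r+s)^2+\{o_p(1)+O_p(1)u^\gamma\}u .\tag{24}$$

Projection onto a closed convex set is continuous, so $\Psi$ is continuous. Moreover $P_n^W\psi=O_p(n^{-1/2})=o_p(r)$. By (24), with probability tending to one, the map $\beta\mapsto\beta+M^{-1}\Psi(\beta)$ sends the ball $\{u\le r\}$ into itself. Brouwer's theorem gives a root in this ball. It has the required consistency property because $B_nr=o_p(n^{-1/2}/r)=o_p(1)$.

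For any root with that property, (24) yields
$$|\hat\beta-\beta_0-P_n^W\psi|\le o_p(n^{-1/2})+o_p(1)|\hat\beta-\beta_0|,$$
and hence
$$\hat\beta-\beta_0=P_n^W\psi+o_p(n^{-1/2}).\tag{25}$$
With $W_i=1$, the Lindeberg central limit theorem gives (4).

For Corollary 1, Hölder's inequality gives $\sum_jv_j^{2/3}\le d^{1/3}(\sum_jv_j)^{2/3}=o(n^{1/6})$, so (3) holds. In case (i), each coordinate of $f_j\pm\delta_j/L$ is nondecreasing for $L\ge C$. In case (ii), its total decrease is at most $\mathrm{TV}(\delta_j)/L$, so $L\ge C/\theta$ suffices for A5. In both cases $B_n$ is bounded. ∎

### A.4 Proof of Theorem 3

We use the following fact here and in A.5.

**Fact.** *If $\Delta_n\ge0$, and $A_n$ and $A_n+\Delta_n$ have the same limit in distribution, then $\Delta_n=o_p(1)$.*

Indeed, $\arctan(A_n+\Delta_n)-\arctan A_n$ is nonnegative with expectation tending to zero, and both sequences are tight.

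Sufficiency of (3) follows from Theorem 1, since the root $\hat\beta=\|Y-\hat p\|_n^2$ is unique. For necessity, put $\Delta=\|\varepsilon\|_n^2-\hat\beta\ge0$. As $\mathcal C_0\subset\mathcal C_\theta$,
$$\Delta\ge2P_n(\varepsilon h)-\|h\|_n^2\qquad\text{whenever }p_0+h\in\mathcal C_0.\tag{26}$$

**Step 1: A feasible perturbation.** Call axis $j$ *steep* if $(nv_j^2)^{1/3}\ge\log n$. Divide a steep axis into $k_j=\lfloor(nv_j^2)^{1/3}\rfloor$ equal intervals. On every other axis, take the intervals $(2^{-l},2^{1-l}]$ for $1\le l\le k_j=\lfloor\frac12\log_2n\rfloor$. All these intervals have length at least $n^{-1/2}$, and their number is $N=\sum_jk_j\asymp n\rho_n^2$.

For such an interval $I$ on axis $j$, with left endpoint $x_I$, let
$$\phi_I(x)=\sqrt{2/|I|}\,\sin\{2\pi(x^j-x_I)/|I|\}\,1\{x^j\in I\}.$$
These functions are centered and orthonormal in $L^2(P)$. Each is Lipschitz with constant at most $9|I|^{-3/2}$.

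On a steep axis put $\eta_j=0$. On any other axis, let $\eta_j$ be the centered continuous function with slope $9|I|^{-3/2}$ on each chosen interval $I$, and slope zero elsewhere. Then $\eta_j(1)-\eta_j(x)\le C2^{l/2}$ for $x\ge2^{-l}$ and $l\le k_j$, and $\eta_j$ is constant below $2^{-k_j}$. Hence $P\eta_j^2\le Ck_j$, and $\eta=\sum_j\eta_j$ satisfies $P\eta^2\le CN$.

Let $\zeta_I=\sqrt nP_n(\varepsilon\phi_I)$ and $\chi(z)=\max(-1,\min(z,1))$. For $0<t\le1/9$, define
$$h=\frac t{\sqrt n}\Big(\sum_I\chi(\zeta_I)\phi_I+\eta\Big).$$
On a steep axis, the slope of $h$ is at least $-9tn^{-1/2}k_j^{3/2}\ge-v_j$. On the other axes it is nonnegative. Thus $p_0+h\in\mathcal C_0$.

**Step 2: The quadratic term.** Given the covariates, $(\zeta_I)$ is centered Gaussian with covariances $\Sigma_{IJ}=P_n(\phi_I\phi_J)$. The Gaussian interpolation formula for covariances gives $|\mathrm{Cov}(\chi(\zeta),\chi(\zeta'))|\le|\mathrm{Cov}(\zeta,\zeta')|$ for any Gaussian pair, because $\chi$ is 1-Lipschitz. Since $\chi$ is also odd,
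$$E\Big\|\sum_I\chi(\zeta_I)\phi_I\Big\|_n^2\le\sum_{I,J}E\Sigma_{IJ}^2\le2N+N^2/n .$$
The last step uses three facts:

- $E\Sigma_{II}=1$ and $\mathrm{Var}\,\Sigma_{II}\le2/(n|I|)\le2n^{-1/2}$;
- $\Sigma_{IJ}=0$ for distinct intervals on one axis;
- $E\Sigma_{IJ}^2=1/n$ for intervals on different axes.

With $y=N/n$, we obtain $E\|h\|_n^2\le C_1t^2y(1+y)$ for a constant $C_1\ge3$.

**Step 3: The linear term.** Fix $\alpha\in(0,1)$. We have
$$P(|\zeta_I|<\alpha)\le P(\Sigma_{II}<1/2)+2\alpha\le8n^{-1/2}+2\alpha .$$
By Markov's inequality, with probability at least $1-4\alpha-o(1)$, half or more of the $|\zeta_I|$ are at least $\alpha$. In that case $\sum_I\zeta_I\chi(\zeta_I)\ge\alpha^2N/2$. Also $\sqrt nP_n(\varepsilon\eta)=O_p(\sqrt N)=o_p(N)$.

Apply Markov's inequality to $\|h\|_n^2$ as well. By (26), with probability at least $1-5\alpha-o(1)$,
$$\Delta\ge t\alpha^2y/2-C_1\alpha^{-1}t^2y(1+y).$$
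The choice $t=\alpha^3/\{4C_1(1+y)\}$ gives
$$\Delta\ge\frac{\alpha^5}{16C_1}\,\frac y{1+y}\ge c_\alpha\min(1,\rho_n^2).$$

Finally, $\sqrt n(\|\varepsilon\|_n^2-1)\xrightarrow{d}N(0,2)$. If $\sqrt n(\hat\beta-1)$ has the same limit, the Fact gives $\sqrt n\Delta=o_p(1)$. This forces $\sqrt n\rho_n^2\to0$, which is (3). If $\sqrt n\rho_n^2\to\infty$, then $\sqrt n\Delta\to\infty$ in probability, because $\alpha$ is arbitrary. ∎

### A.5 Proof of Proposition 2

Let $e=Y-\hat p$. We use two standard properties of isotonic regression: $P_n(eg)\le0$ for every nondecreasing $g$, and the residuals sum to zero on each block where $\hat p$ is constant.

For a lower half-line $K$, put $R(K)=P_n(e1_K)\ge0$. Order the observations by $X$, breaking ties by index. Let $H(t)$ be the maximum of $|P_n(\varepsilon1_{\mathcal B})|$ over runs $\mathcal B$ of at most $tn$ consecutive observations that start at the boundary of $K$, on either side. Doob's inequality, conditionally on the covariates, gives $EH(t)^2\le Ct/n$ uniformly in $K$.

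If $K$ splits no block, then $R(K)=0$. Otherwise it splits one block into $\mathcal B_1\subset K$ and $\mathcal B_2$, of sizes $n_1$ and $n_2$. With bars denoting averages over these two sets,
$$0\le R(K)=\frac{n_1n_2}{n(n_1+n_2)}\{(\bar\varepsilon_1-\bar\varepsilon_2)-(\bar p_{0,2}-\bar p_{0,1})\}\le\frac{n_2P_n(\varepsilon1_{\mathcal B_1})-n_1P_n(\varepsilon1_{\mathcal B_2})}{n_1+n_2}\le H(1).\tag{27}$$

Up to a constant, each coordinate of $\delta$ is a finite signed mixture of indicators of lower half-lines. Hence $P_n(\delta e)=O_p(n^{-1/2})$. Also $r^2\max_ib(Z_i)=o_p(n^{-1/2})$, because $Eb^6<\infty$. Repeating A.3 with (23), but without (22), gives
$$\hat\beta-\beta_0=P_n\psi-M^{-1}P_n(\delta e)+o_p(n^{-1/2}).\tag{28}$$

**Part (a).** Choose one point from each level set of $p_0$, such that on flat pieces $\delta$ takes its almost sure value there. Only countably many level sets are not singletons. Hence $\delta(X)=\varphi(p_0(X))$ almost surely, for a function $\varphi$ of bounded variation. In the mixture we may therefore use only half-lines $K$ with $p_0(x)<p_0(x')$ for all $x\in K$ and $x'\notin K$. By (27) and dominated convergence, it suffices to show that $\sqrt nER(K)\to0$ for each such $K$.

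Fix $t\in(0,1)$. If $\min(n_1,n_2)\le tn$, then either the larger size is at most $\sqrt t\,n$, or its sum has weight at most $\sqrt t$ in (27). In both cases $R(K)\le2H(\sqrt t)+\sqrt tH(1)$.

Next, choose $y_0$ with $p_0\le y_0$ on $K$ and $p_0\ge y_0$ outside $K$. One of these inequalities is strict throughout, say the second. Choose $c>0$ with $P(y_0<p_0(X)<y_0+c)<t/2$. With probability tending to one, fewer than $tn/2$ observations fall in this set. If then $\min(n_1,n_2)>tn$, (27) requires
$$c/2\le\bar p_{0,2}-\bar p_{0,1}\le\bar\varepsilon_1-\bar\varepsilon_2\le2H(1)/t.$$
Hence $P(\min(n_1,n_2)>tn)\to0$. By the Cauchy–Schwarz inequality, $\limsup_n\sqrt nER(K)\le Ct^{1/4}$. Let $t\downarrow0$.

**Part (b).** We may take $\delta$ nondecreasing, so that $-P_n(\delta e)\ge0$. Let $\mathcal A$ be a flat piece on which $\delta$ is not almost surely constant. Define $\tilde\delta$ by replacing $\delta$ on $\mathcal A$ with its sample average over $\mathcal A$. Then $\tilde\delta$ is nondecreasing and $P_n[(\delta-\tilde\delta)p_0]=0$. Therefore
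$$-P_n(\delta e)=-P_n(\tilde\delta e)+P_n[(\delta-\tilde\delta)\hat p]-P_n[(\delta-\tilde\delta)\varepsilon]\ge-P_n[(\delta-\tilde\delta)\varepsilon].$$
Here the middle term is nonnegative because two nondecreasing functions have nonnegative sample covariance on $\mathcal A$.

Multiplied by $\sqrt n$, the right side has a nondegenerate centered normal limit. So $\sqrt nP_n(\delta e)$ has a constant sign and is not $o_p(1)$. The claim follows from (28) and the Fact in A.4. ∎

### A.6 Proof of Theorem 4

Section A.3 gives the existence of the bootstrap root, and it gives (25) for both sets of weights. Subtracting,
$$\sqrt n(\hat\beta^*-\hat\beta)=\frac1{\sqrt n}\sum_i(W_i-1)\psi(Z_i)+o_p(1)$$
under the joint law. By Markov's inequality, the remainder is also negligible conditionally on the data, in probability.

Uniform integrability gives $P_n\psi\psi'\to V$ in probability and $\max_i|\psi(Z_i)|=o_p(\sqrt n)$. The conditional Lindeberg theorem then yields the limit $N(0,V)$. Its distribution function is continuous, so Pólya's theorem and (4) complete the proof. ∎
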